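# Linear convergence of the proximal Newton method on degenerate convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal Newton method for minimizing the sum of a convex real analytic function and an arbitrary closed convex function. If each step returned by backtracking is shortened by a small random fraction, the objective values converge $r$-linearly with probability one. No strong convexity, error bound, or condition on the singularities of the Hessian is needed, and the subproblems may be solved inexactly. When the smooth part is a polynomial, the rate depends on the problem only through the degree and the dimension. Quadratic convergence to nondegenerate solutions can be retained. The random shortening cannot be omitted: on a strictly convex analytic function of four variables, Newton's method with ordinary backtracking converges to a point that is not a minimizer.

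## 1. Introduction

Regularized estimation and constrained optimization both lead to the problem

$$\operatorname*{minimize}_{x\in\mathbf R^n}\ f(x):=g(x)+h(x),\tag{1.1}$$

with $g$ smooth and convex, and $h$ convex but possibly nonsmooth. The *proximal Newton method* replaces $g$ by its second-order Taylor model, minimizes the model plus $h$, and searches along the resulting direction. Lee, Sun, and Saunders [15] show that it converges quadratically when $g$ is strongly convex. Among its advantages they list its insensitivity to coordinates and to conditioning. Their bounds, however, deteriorate as the Hessian becomes singular.

We ask what remains of this advantage when the Hessian may be singular, at the solution or elsewhere. On $g(x)=x^4$ a Newton step multiplies $x$ by $2/3$, so a linear rate is the most we can expect. We show that a linear rate holds for every analytic $g$ and every $h$, provided the step length is slightly randomized.

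Section 2 describes the method and section 3 analyzes its convergence. Section 4 shows that the method can fail without randomization.

**Notation:** We write $x^\star$ for a minimizer of $f$, $E_k=f(x_k)-f(x^\star)$, $H_k=\nabla^2g(x_k)$, and

$$b_x(s):=g(x+s)-g(x)-\nabla g(x)^Ts .$$

The positive constants $c$ and $C$ may change from line to line. They never depend on the iteration number or on the random draws.

### 1.1. Rates without strong convexity

On general convex problems, proximal Newton-type methods with uniformly positive definite, bounded matrices converge at the rate $O(1/k)$ [13]. Sublinear bounds for BFGS appear in [5]. A Kurdyka–Łojasiewicz inequality improves the rates of descent methods, but they stay sublinear when $f$ grows more slowly than a quadratic [6]. Regularized proximal Newton methods converge superlinearly under suitable error bounds [14, 17, 25]. These error bounds already exclude $x^4$.

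Affine-invariant global rates are known for self-concordant functions [24] and for functions with stable Hessians [11]. Both properties force the Hessian to have constant rank. Nesterov [19] obtains linear rates for convex quartics by adding a fourth-order regularizer to the model. Cutting-plane methods converge linearly on very general convex problems, so our question concerns Newton's method itself rather than oracle complexity.

### 1.2. Newton's method at singular points

The classical theory of singular equations gives local linear convergence when certain higher derivatives are nondegenerate and the starting point lies in a special region [8, 20]. At irregular singularities the dynamics can be much more complicated [9].

Singular Hessians also threaten global convergence. Mascarenhas [16] and Jarre and Toint [10] construct Newton sequences with line searches that converge to nonstationary points. The examples in [10] are strictly convex and twice continuously differentiable. Random step lengths are used by Sumi [23] to make Newton's method globally convergent for the roots of a complex polynomial in one variable.

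We prove the following for the randomized proximal Newton method.

1. It converges $r$-linearly, almost surely, for every convex analytic $g$ and every closed convex $h$ (Theorem 3.6).
2. If $g$ is a polynomial of degree $D$, it reduces the error by a factor $\epsilon$ in $O(\log(1/\epsilon))+\log\kappa$ iterations with high probability. Here $\kappa$ is an affine-invariant condition number, and the hidden constant depends only on $n$, $D$, and the parameters of the method (Theorem 3.7).
3. With a fading perturbation it also converges $r$-quadratically to nondegenerate solutions (Theorem 3.8).

Without the perturbation, even global convergence can fail for analytic $g$ and $h=0$ (Theorem 4.2).

The proof produces finitely many polynomials in the derivatives of $g$, one of which must grow by a large factor along any step that the line search cuts severely. A random step length prevents them from shrinking quickly. Since they are bounded, severe cuts are infrequent. This accounting resembles the use of determinants in quasi-Newton theory [3], but our polynomials come from classical invariant theory. We also rescale the sublevel sets of $b_x$, as is customary for convex functions of finite type [2].

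## 2. The proximal Newton method

Throughout, $g:\mathbf R^n\to\mathbf R$ is convex and real analytic, $h$ is proper, closed and convex, and $f$ attains its minimum.

### 2.1. The algorithm

The local model at $x_k$ is

$$\hat f_k(x_k+d)=g(x_k)+\nabla g(x_k)^Td+\tfrac12d^TH_kd+h(x_k+d).$$

As in [1, 13], we accept any search direction that attains a fixed fraction $\eta$ of the best model decrease:

$$f(x_k)-\hat f_k(x_k+\Delta x_k)\ge\eta\,\big(f(x_k)-\inf\hat f_k\big).\tag{2.1}$$

Let $\lambda_k:=h(x_k)-h(x_k+\Delta x_k)-\nabla g(x_k)^T\Delta x_k$, which has the opposite sign to the $\lambda_k$ of [15]. The sufficient descent condition is

$$f(x_k+t\Delta x_k)\le f(x_k)-\alpha t\lambda_k.\tag{2.2}$$

Put $m_k=\min_{j\le k}\lambda_j$ and $m_{-1}=m_0$.

> **Algorithm 1.** Proximal Newton method with randomized backtracking.
>
> **Require:** $x_0\in\operatorname{dom}h$, $\alpha,\beta\in(0,1)$, $\eta\in(0,1]$, $\omega\in(0,\frac14]$. For $k=0,1,\dots$:
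>
> 1. Find $\Delta x_k$ satisfying (2.1).
> 2. Let $t_k$ be the largest of $1,\beta,\beta^2,\dots$ that satisfies (2.2), and set $s_k=t_k\Delta x_k$.
> 3. Choose $\omega_k$ with $\omega(m_k/m_{k-1})^2\le\omega_k\le\omega$.
> 4. Draw $\theta_k$ uniformly from $[1-\omega_k,1]$ and set $x_{k+1}=x_k+\theta_ks_k$.

The simplest choice is $\omega_k=\omega$, and $\omega$ may be arbitrarily small. Setting $\theta_k=1$ gives the usual method. The choices in steps 1 and 3 may be any measurable functions of the past. If an iterate is optimal, we keep the sequence constant from then on.

We assume $\inf\hat f_k>-\infty$, so that step 1 can be carried out. This is automatic if $\operatorname{dom}h$ is bounded. It also holds almost surely if $H_0\succ0$, because $\det\nabla^2g$ has finitely many zeros on a segment that starts at a nonsingular point.

### 2.2. Estimates along segments

If $g$ is affine on a segment, it is affine on the whole line by analyticity. It is then affine with the same slope on every parallel line [21, Theorem 8.8]. Hence $g(x)=\tilde g(\Pi x)+a^Tx$, where $\Pi$ is an orthogonal projection and $\tilde g$ is strictly convex and analytic on the range of $\Pi$.

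The quantities $b_x(s)$ and $s^T\nabla^2g(x)s$ depend only on $\Pi x$ and $\Pi s$. We write the arguments below for strictly convex $g$. In the general case, the sets, segments and invariants that appear in them refer to $\tilde g$ and to the projected points.

Since $-\nabla g(x^\star)\in\partial h(x^\star)$, we have

$$b_{x^\star}(x-x^\star)\le f(x)-f(x^\star).\tag{2.3}$$

The points $x_k$ and $x_k+s_k$ therefore lie in the compact convex set

$$X:=\{x: b_{x^\star}(x-x^\star)\le E_0\}.$$

Let $\bar\delta=\max_{x,y\in X}b_x(y-x)$. Strict convexity gives $b_x(s)\ge c\|s\|$ for $x\in X$ and $\|s\|\ge1$. So we can fix a closed ball $\Omega$ that contains $x+(\sqrt n/\beta)s$ whenever $x\in X$ and $b_x(s)\le\bar\delta$.

Analytic functions behave like polynomials on segments. Estimates of this kind are well known [22], and we prove the version we need in Appendix A.

**Lemma 2.1.** *Let $\mathcal F$ be a finite-dimensional space of real analytic functions on $\mathbf R^n$. There are an integer $D\ge2$ and constants $C,C_j$ with the following properties. Let $F\in\mathcal F$, $[x,x+s]\subset\Omega$, $p(\theta)=F(x+\theta s)$, and $\|p\|=\max_{[0,1]}|p|$. Then*

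*(a) $\|p^{(j)}\|\le C_j\|p\|$ for every $j$;*

*(b) $\|p\|\le C\max_{j\le D}|p^{(j)}(0)|$;*

*(c) the set $\{\theta\in[0,1]:|p(\theta)|<\epsilon\|p\|\}$ has measure at most $C\epsilon^{1/D}$.*

*For polynomials of degree at most $D$, this holds on all segments in $\mathbf R^n$ with constants that depend only on $D$.*

From now on, $D$ is the integer given by Lemma 2.1 for the span of $g$ and the affine functions.

### 2.3. Search directions and step lengths

The predicted decrease always dominates the error, so the only obstacle to linear convergence is a small step length. A small step length in turn means that $H_k$ badly underestimates the curvature along the step.

**Proposition 2.2.** *We have*

$$\lambda_k\ge cE_k,\qquad E_{k+1}\le(1-ct_k)E_k.\tag{2.4}$$

*If $t_k<1$, then $\delta_k:=b_{x_k}(s_k)$ satisfies*

$$\delta_k\ge ct_k\lambda_k,\qquad s_k^TH_ks_k\le Ct_k\delta_k.\tag{2.5}$$

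*Proof.* Let $d=x^\star-x_k$. By (2.3), the function $p(\theta)=b_{x^\star}(-\theta d)$ lies between $0$ and $E_k$ on $[0,1]$. Lemma 2.1(a) gives $d^TH_kd=p''(1)\le CE_k$, where we may take $C\ge1$. By convexity,

$$\hat f_k(x_k+d/C)-f(x_k)\le-\frac{E_k}{C}+\frac{d^TH_kd}{2C^2}\le-\frac{E_k}{2C}.$$

The left side of (2.1) equals $\lambda_k-\frac12\Delta x_k^TH_k\Delta x_k$. It follows that $\lambda_k\ge cE_k$ and $\Delta x_k^TH_k\Delta x_k\le2\lambda_k$.

Convexity of $h$ gives

$$f(x_k+t\Delta x_k)\le f(x_k)-t\lambda_k+b_{x_k}(t\Delta x_k)\qquad(0\le t\le1),$$

so backtracking terminates. By convexity of $f$, condition (2.2) also holds at $\theta_kt_k\ge\frac34t_k$. This proves (2.4).

If $t_k<1$, the trial step $t_k/\beta$ was rejected, so $b_{x_k}(s_k/\beta)>(1-\alpha)t_k\lambda_k/\beta$. We apply Lemma 2.1(b) on $[x_k,x_k+s_k/\beta]$ and then Lemma 2.1(a) on $[x_k,x_k+s_k]$ to obtain $b_{x_k}(s_k/\beta)\le C\delta_k$. This proves the first inequality in (2.5). The second follows from $s_k^TH_ks_k\le2t_k^2\lambda_k$. ∎

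## 3. Convergence of the proximal Newton method

In section 3.1 we construct the invariants, and in section 3.2 we relate them to the step lengths. Sections 3.3–3.5 contain the convergence theorems.

### 3.1. Invariants that detect the rank of the Hessian

A *jet* is a tuple $T=(T_2,\dots,T_D)$, where $T_j$ is a real form of degree $j$ on $\mathbf R^n$. The jet of a function $G$ at $x$ is given by $T_j(u)=\frac{d^j}{dt^j}G(x+tu)|_{t=0}$. We call a jet *definite* if $T_2\ge0$ and the forms $T_j$ have no common real zero other than $0$. Its *rank* is the rank of the quadratic form $T_2$.

We use two facts about a finite-dimensional polynomial representation of $SL_n(\mathbf C)$ with an $SU(n)$-invariant Hermitian norm.

- If the identity is a critical point of $A\mapsto\|A\cdot F\|^2$, then the orbit of $F$ is closed (Kempf and Ness [12]).
- Distinct closed orbits are separated by an invariant polynomial [18, Chapter 1].

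**Lemma 3.1.** *For each $q\ge1$ there is a real homogeneous polynomial $P$ of positive degree on the space of forms of degree $2q$ that is $SL_n(\mathbf R)$-invariant and is positive at every positive definite form.*

*Proof.* We use the Bombieri inner product on forms. It is unitarily invariant, and it is real on real forms. Let $F$ be positive definite. Then $\|F\circ A\|\ge c\|A\|^{2q}$ for real $A$, so the norm attains its minimum over the $SL_n(\mathbf R)$-orbit of $F$ at some $F_0\ne0$.

Minimality gives $\langle Y\cdot F_0,F_0\rangle=0$ for every real traceless matrix $Y$, where $Y\cdot F_0$ denotes the infinitesimal action. By linearity the same holds for complex traceless $Y$. The complex orbit of $F_0$ is therefore closed, and an invariant separates it from $\{0\}$. Taking a homogeneous component and then its real or imaginary part, we obtain a real homogeneous invariant of positive degree that is nonzero at $F$.

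By Hilbert's basis theorem, finitely many real homogeneous invariants of positive degree have the same common zeros as all of them. Let $P$ be a sum of even powers of these, with exponents chosen to equalize the degrees. ∎

**Lemma 3.2.** *There is a finite set $\mathcal J$ of polynomials on the space of jets, depending only on $n$ and $D$, with the following properties.*

*(i) For each $J\in\mathcal J$ there are $d_J,w_J>0$ such that $J(a\,T\circ A)=a^{d_J}(\det A)^{w_J}J(T)$ whenever $a>0$ and $\det A>0$.*

*(ii) If $T$ and $T'$ are definite and $\operatorname{rank}T<\operatorname{rank}T'$, then $J(T)=0\ne J(T')$ for some $J\in\mathcal J$.*

*Proof.* Take $q=D!$ in Lemma 3.1. After replacing $P$ by a power, we may assume its degree is $n\ell$ for an integer $\ell$. Then $P(F\circ A)=(\det A)^{2q\ell}P(F)$ for $\det A>0$. For $\mu\ge0$ define a form of degree $2q$ by

$$F_{T,\mu}=\mu T_2^{\,q}+\sum_{j=2}^DT_j^{\,2q/j}.$$

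Suppose $T$ is definite. Write $T_2(u)=u^THu$ and let $M=I+\mu^{1/q}H$. The exponents $2q/j$ are even, so $F_{T,\mu}(u)/(u^TMu)^q$ lies between two positive numbers that do not depend on $u\neq0$ or $\mu$. Hence $F_{T,\mu}\circ M^{-1/2}$ stays in a compact set of positive definite forms, and $P(F_{T,\mu})$ is comparable to $(\det M)^{q\ell}$. Letting $\mu\to\infty$, we see that the polynomial $\mu\mapsto P(F_{T,\mu})$ has degree exactly $\ell\operatorname{rank}T$.

For $1\le r\le n$, let $P_r(T)$ be the coefficient of $\mu^{\ell r}$ in $P(F_{T,\mu})$. Let $\mathcal J$ consist of the nonzero homogeneous components of $P_1,\dots,P_n$. Property (i) holds because $F_{T\circ A,\mu}=F_{T,\mu}\circ A$.

For (ii), take $r=\operatorname{rank}T'$. Then $P_r(T')\ne0$, so some component of $P_r$ is nonzero at $T'$. On the other hand $P_r(aT)=0$ for all $a>0$, so every component vanishes at $T$. ∎

We add the determinant of $T_2$ to $\mathcal J$, which preserves both properties. Let $Q_J(x)$ be the value of $J$ at the jet of $g$ at $x$. Each $Q_J$ is real analytic.

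### 3.2. Short steps

We first show that moving along a null vector of the Hessian of a convex function raises the rank.

**Lemma 3.3.** *Let $G$ be convex and $C^\infty$ near $0$, with a definite jet at $0$. If $\|v\|=1$ and $v^T\nabla^2G(0)v=0$, then $\operatorname{rank}\nabla^2G(rv)>\operatorname{rank}\nabla^2G(0)$ for all small $r>0$.*

*Proof.* The function $a(u)=v^T\nabla^2G(u)v$ is smooth and nonnegative. By Glaeser's inequality [7], $\|\nabla a\|^2\le Ca$ near $0$. Because the jet is definite, $r\mapsto a(rv)$ vanishes to finite order at $0$, so it is positive and increasing for small $r>0$.

Since $\nabla^2G(0)v=0$ and $\frac{d}{dr}\nabla^2G(rv)v=\nabla a(rv)$, integration gives

$$\|\nabla^2G(rv)v\|\le Cr\sqrt{a(rv)}.$$

Let $V$ be the range of $\nabla^2G(0)$, which is orthogonal to $v$. For small $r$, $\nabla^2G(rv)$ is uniformly positive definite on $V$. The Schur complement of this block in $V\oplus\mathbf Rv$ is at least $(1-Cr^2)a(rv)>0$. Thus $\nabla^2G(rv)$ is positive definite on $V\oplus\mathbf Rv$. ∎

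Lemmas 3.2 and 3.3 describe exact null vectors. Affine invariance lets us extend their conclusion to nearly null vectors, uniformly over all positions and scales.

**Proposition 3.4.** *For every $K\ge1$ there is $\tau\in(0,1)$ with the following property. Suppose $x\in X$, $\delta=b_x(s)\in(0,\bar\delta]$, and $s^T\nabla^2g(x)s\le\tau\delta$. Then for some $J\in\mathcal J$, the number $M=\max_{0\le\theta\le1}|Q_J(x+\theta s)|$ satisfies*

$$M>K|Q_J(x)|\qquad\text{and}\qquad M\ge c\,\tau\,\delta^{d_J},\tag{3.1}$$

*where $c$ does not depend on $K$.*

*Proof.* The set $S=\{d:b_x(d)\le\delta,\ b_x(-d)\le\delta\}$ is a symmetric convex body. By John's theorem there is a matrix $A$ with $\det A>0$ and $A\mathbf B\subset S\subset\sqrt nA\mathbf B$, where $\mathbf B$ is the unit ball. Put

$$G(u)=b_x(Au)/\delta,\qquad v=A^{-1}s/\|A^{-1}s\|.$$

These have three properties, with constants independent of $x$ and $s$.

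1. We have $0\le G\le1$ on $\mathbf B$. By Lemma 2.1(a) and polarization, the derivatives of $G$ of each order are bounded on $\frac12\mathbf B$.
2. For each unit vector $u$, one of the values $G(\pm\sqrt n\,u)$ is at least $1$. By Lemma 2.1(b), the jet $T$ of $G$ at $0$ satisfies $\max_j|T_j(u)|\ge c$.
3. Since $b_x(\theta s)>\delta$ for $\theta>1$, we have $\|A^{-1}s\|\ge1$. Hence $v^T\nabla^2G(0)v\le\tau$, and $x+rAv\in[x,x+s]$ for $0\le r\le1$.

Write $J[G](u)$ for the value of $J$ at the jet of $G$ at $u$. We claim that, for small enough $\tau$, there are $J\in\mathcal J$ and $r\in(0,\frac12)$ with

$$|J[G](rv)|>\max\{K|J[G](0)|,\ \tau\}.\tag{3.2}$$

Suppose not, and take counterexamples $(G_i,v_i)$ with $\tau_i\to0$. By property 1, a subsequence converges with all derivatives on $\frac12\mathbf B$ to a pair $(G_\infty,v_\infty)$. By properties 2 and 3, this pair satisfies the hypotheses of Lemma 3.3. So for some small $r>0$, the jet of $G_\infty$ at $rv_\infty$ is definite and has larger rank than its jet at $0$.

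Lemma 3.2(ii) now gives a $J$ such that $J[G_i](0)\to0$ while $J[G_i](rv_i)$ has a nonzero limit. Thus (3.2) holds for large $i$, a contradiction.

Finally, $J[G](u)=\delta^{-d_J}(\det A)^{w_J}Q_J(x+Au)$ by Lemma 3.2(i), and $\det A\le C$ because $x+A\mathbf B\subset\Omega$. Hence (3.2) implies (3.1). ∎

The random step length enters only in the next lemma. Define

$$M_k^J=\max_{0\le\theta\le1}|Q_J(x_k+\theta s_k)|,\qquad L_k=\sum_{J:\,M_k^J>0}\log\frac{M_k^J}{|Q_J(x_{k+1})|}.$$

Every term of $L_k$ is nonnegative.

**Lemma 3.5.** *Almost surely every $L_k$ is finite. For each $N\ge1$, with probability at least $1-e^{-N}$, either $E_N=0$ or*

$$\sum_{k<N}L_k\le C\big(N+\log^+(\lambda_0/E_N)\big).\tag{3.3}$$

*Proof.* We apply Lemma 2.1(c) to the span of the $Q_J$ and take a union bound over $J$. This gives a constant $\nu>0$ such that, conditionally on everything before the draw of $\theta_k$,

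$$\Pr(L_k>y)\le C\omega_k^{-1}e^{-2\nu y}\qquad(y\ge0).$$

The conditional mean of $\omega_ke^{\nu L_k}$ is therefore at most $C$, and $\mathbf E\prod_{k<N}\omega_ke^{\nu L_k}\le C^N$. By Markov's inequality, with probability at least $1-e^{-N}$,

$$\nu\sum_{k<N}L_k\le CN+\sum_{k<N}\log\frac1{\omega_k}\le CN+N\log\frac1\omega+2\log\frac{\lambda_0}{m_{N-1}}.$$

By (2.4), $m_{N-1}\ge cE_N$, and (3.3) follows. ∎

### 3.3. Global linear convergence

**Theorem 3.6.** *There is a nonrandom $\rho<1$ such that Algorithm 1 satisfies*

$$\limsup_{k\to\infty}\big(f(x_k)-f(x^\star)\big)^{1/k}\le\rho$$

*almost surely. If $\nabla^2g$ is nonsingular at some point, then $x_k$ also converges $r$-linearly to the unique minimizer, almost surely.*

*Proof.* By Lemma 3.5 and the Borel–Cantelli lemma, there is a constant $C_1$ such that almost surely, for all large $N$, either $E_N\le e^{-N}$ or $\sum_{k<N}L_k\le C_1N$. It suffices to treat those $N$ for which the second alternative holds and $E_N>0$.

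Take $K=e^{3C_1}$ and the corresponding $\tau$ from Proposition 3.4. Let $t_*=\min\{1,\tau/C\}$, with $C$ as in (2.5), and call step $k$ *short* if $t_k<t_*$. By (2.5) and Proposition 3.4, each short step has $M_k^J>K|Q_J(x_k)|$ for some $J$.

Call $J$ *active* if $M_k^J>0$ for some $k$. Since every $L_k$ is finite, an active $Q_J$ is nonzero at all later iterates. So there is a finite $k_0$ such that $Q_J(x_k)\ne0$ for all active $J$ and all $k\ge k_0$. Summing over the active $J$, we have

$$\sum_{k=k_0}^{N-1}\sum_J\log\frac{M_k^J}{|Q_J(x_k)|}=\sum_J\log\frac{|Q_J(x_N)|}{|Q_J(x_{k_0})|}+\sum_{k=k_0}^{N-1}L_k\le O(1)+C_1N,$$

because the $Q_J$ are bounded on $X$.

Every term on the left is nonnegative, and each short step contributes at least $\log K=3C_1$. Hence at most $N/3+O(1)$ of the first $N$ steps are short. For large $N$, (2.4) gives $E_N\le(1-ct_*)^{N/2}E_0$. This proves the first assertion.

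If $\nabla^2g$ is nonsingular somewhere, then $g$ is strictly convex by section 2.2. Lemma 2.1(b) shows that its jet at $x^\star$ is definite. Lemma 2.1(a) then gives $b_{x^\star}(x-x^\star)\ge c\|x-x^\star\|^D$ on $X$. The second assertion follows from (2.3). ∎

### 3.4. A rate independent of conditioning

For polynomials the rate can be made independent of the coefficients and of $h$. Suppose $H_0\succ0$, and let $\kappa$ be the least number such that $\nabla^2g(x)\preceq\kappa H_0$ on $X$. This number is affine invariant. If $mI\preceq\nabla^2g\preceq LI$ on $X$, then $\kappa\le L/m$, but $\kappa$ is finite even when no such $m>0$ exists.

**Theorem 3.7.** *There are $\rho<1$ and $N_0$, depending only on $n,D,\alpha,\beta,\eta,\omega$, with the following property. If $g$ is a convex polynomial of degree at most $D$ and $H_0\succ0$, then*

$$\Pr\big(E_N\le\rho^NE_0\big)\ge1-e^{-N}\qquad\text{for all }N\ge N_0+\log\kappa .$$

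*Proof.* Algorithm 1 is invariant under affine changes of variables, positive scaling of $f$, and the transfer of an affine term from $g$ to $h$. Using John's theorem, we may therefore assume that $x^\star=0$, $E_0=1$, and

$$g(0)=0,\quad\nabla g(0)=0,\quad g\le1\text{ on }\mathbf B,\quad\max\{g(u),g(-u)\}\ge1\text{ for }\|u\|=\sqrt n .$$

The convex polynomials of degree at most $D$ with these properties form a compact family. Each is strictly convex, since otherwise it would vanish on a line through $0$. Hence $X$, $\bar\delta$ and $\Omega$ are uniformly bounded over the family, as are $\nabla^2g$ and the $Q_J$ on $X$.

The $Q_J$ are polynomials of bounded degree, so the constants in Lemma 2.1 are uniform. The proof of Proposition 3.4 is unchanged if $g$ varies with $i$. All the constants obtained so far thus depend only on the quantities listed in the theorem.

For each unit vector $v$, the function $g$ rises from $0$ to $1$ within distance $\sqrt n$ along $v$ or $-v$. So $v^T\nabla^2g\,v\ge2/n$ somewhere in $X$, and $H_0\succeq\frac{2}{n\kappa}I$. Since $\delta_k\le C\|s_k\|^2$, (2.5) gives

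$$t_k\ge c\,\lambda_{\min}(H_k)\ge c\det H_k.\tag{3.4}$$

In particular $\lambda_0\le1/(\alpha t_0)\le C\kappa$.

Let $N\ge1+\log\kappa$. We may assume that $E_N>e^{-N}$ and that (3.3) holds, so that $\sum_{k<N}L_k\le C_1N$. Because $\det\nabla^2g$ is one of the $Q_J$, we have $\det H_k\ge e^{-C_1N}\det H_0$ for $k<N$. By (2.4), (2.5) and (3.4), every $k<N$ with $t_k<1$ has $\delta_k\ge e^{-C_2N}$.

Let $K>1$ be a constant to be chosen, and define $\tau$, $t_*$ and short steps as in the preceding proof. By (3.1) there is a constant $C_3$, independent of $K$, such that for $N\ge\log(K/\tau)$ each short step satisfies

$$M_k^J\ge K\max\{|Q_J(x_k)|,\ e^{-C_3N}\}\quad\text{for some }J.$$

Let $\Psi_k=\sum_J\log\max\{|Q_J(x_k)|,e^{-C_3N}\}$. The quantity $\Psi_{k+1}-\Psi_k+L_k$ is nonnegative at every step, and it is at least $\log K$ at a short step. Its sum over $k<N$ is at most $C_4N$, with $C_4$ independent of $K$.

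We choose $K=e^{2C_4}$. Then at most $N/2$ steps are short, and $E_N\le(1-ct_*)^{N/2}$ by (2.4). The theorem holds with $N_0=1+\log(K/\tau)$ and $\rho=\max\{e^{-1},(1-ct_*)^{1/2}\}$. ∎

### 3.5. Local convergence to nondegenerate solutions

The smallest perturbation allowed in step 3 fades quickly enough to preserve the order of Newton's method.

**Theorem 3.8.** *Suppose $\nabla^2g(x^\star)\succ0$, $\eta=1$, $\alpha<\frac12$, and $\omega_k=\omega(m_k/m_{k-1})^2$. Then $x_k$ converges $r$-quadratically to $x^\star$ almost surely.*

*Proof.* We may assume $E_k>0$ for all $k$, and $x_k\to x^\star$ by Theorem 3.6. Near $x^\star$, exact search directions satisfy $\Delta x_k^TH_k\Delta x_k\le\lambda_k$ and $\|x_k+\Delta x_k-x^\star\|=O(\|x_k-x^\star\|^2)$ [15, sections 2.2 and 3.2]. Thus $\|\Delta x_k\|^2=O(E_k)$.

The unit step decreases $f$ by $\lambda_k-b_{x_k}(\Delta x_k)$, which lies between $(\frac12-o(1))\lambda_k$ and $\lambda_k$. So $t_k=1$ for large $k$.

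The vector $\nabla g(x_k+\Delta x_k)-\nabla g(x_k)-H_k\Delta x_k$ belongs to $\partial f(x_k+\Delta x_k)$ and has norm $O(E_k)$. By local strong convexity, $f(x_k+\Delta x_k)-f(x^\star)=O(E_k^2)$. It follows that $\lambda_k$, and hence $m_k$, lies between $(1-o(1))E_k$ and $(2+o(1))E_k$.

Put $r_k=E_k/E_{k-1}$. By convexity,

$$r_{k+1}\le\omega_k+O(E_k)\le\min\{\tfrac14,\ (1+o(1))r_k^2\}+O(E_k).$$

Taking upper limits shows that $r_k\to0$. The sequence $z_k=\max\{r_k,\sqrt{E_k}\}$ therefore tends to zero and satisfies $z_{k+1}=O(z_k^2)$. Finally, $\|x_k-x^\star\|=O(z_k)$. ∎

## 4. Failure of deterministic backtracking

With $\theta_k=1$, a step can leave the set where the Hessian is nearly singular and return to it exactly at its endpoint. We construct a function on which this happens at every iteration.

### 4.1. A self-similar step along a null vector

**Lemma 4.1.** *Let $\alpha,\beta\in(0,1)$ and $\bar u=(1,1,1)$. There are a convex polynomial $\varphi\ge0$ on $\mathbf R^3$, a diagonal matrix $\Lambda$ with $\|\Lambda\|<1$, and an integer $m\ge2$ such that, with $s=\Lambda\bar u-\bar u$:*

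*(i) $\varphi(\sigma u_1,\sigma u_2,\sigma^2u_3)=\sigma^{20}\varphi(u)$ and $\varphi(\Lambda u)=\beta^{1/m}\varphi(u)$;*

*(ii) $s$ spans the kernel of $\nabla^2\varphi(\bar u)$, and $\nabla\varphi(\bar u)^Ts<0$;*

*(iii) $Z(\theta):=\varphi(\bar u+\theta s)-\varphi(\bar u)-\alpha\theta\nabla\varphi(\bar u)^Ts$ satisfies $Z(1)<0<Z(1/\beta)$.*

*Proof.* Write $u=(r,w)$ with $w\in\mathbf R^2$. Let $\bar w=(1,1)$ and $B=\operatorname{diag}(1,2)$.

*Step 1: a convex background.* For small $c_0>0$, let

$$\varphi_0=r^{20}+w_1^{20}+w_2^{10}+c_0\,(r^{12}w_1^8+r^4w_2^8).$$

We claim that at $r=1$, the second derivative of $\varphi_0$ in any direction with first component $a$ is at least $c(1+\|w\|^8)a^2$.

To see this, split $\varphi_0$ into two functions $\frac12r^{20}+y^j+c_0r^ly^8$, with $(j,l)=(20,12)$ and $(10,4)$. Their second derivatives at $r=1$ in the direction $(a,b)$ are

$$190a^2+j(j-1)y^{j-2}b^2+c_0\big[l(l-1)y^8a^2+16l\,y^7ab+56y^6b^2\big].$$

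We bound $|16l\,y^7ab|$ by $Ca^2+56y^6b^2$ when $|y|\le1$, and by $y^8a^2+Cy^6b^2$ when $|y|\ge1$. The claim follows for small $c_0$.

*Step 2: a planar polynomial with two flat points.* Let $\pi(t)=t^6/30-t^4/6+t^2/2$. Then $\pi''(t)=(t^2-1)^2$ and $\pi'(t)/t>0$. Choose $\gamma$ slightly larger than $\alpha/(1-\alpha)$, so that $\zeta:=\gamma-\alpha(1+\gamma)$ satisfies

$$0<2\pi'(1)\zeta/\beta<\pi(2/\beta-1)-\pi(1).\tag{4.1}$$

In the linear coordinates $p_1=w_1+19(1+\gamma)(w_2-w_1)$ and $p_2=w_2-w_1$, define the even polynomial

$$W(w)=\pi(\|p\|)+p_2^2 .$$

The point $\bar w$ corresponds to $p=(1,0)$. With $\mu_1=\pi''(\|p\|)$ and $\mu_2=\pi'(\|p\|)/\|p\|$, the Hessian determinant of $W$ in the $p$-coordinates is

$$\mu_1\mu_2+2(\mu_1p_1^2+\mu_2p_2^2)/\|p\|^2 .$$

So $\nabla^2W\succ0$ except at $\pm\bar w$, where $\det\nabla^2W$ has nondegenerate minima equal to zero. Outside any neighborhood of $\pm\bar w$ we have $\nabla^2W\succeq c(1+\|w\|)^4I$. Moreover,

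$$\nabla^2W(\bar w)\bar w=0,\qquad\nabla^3W(\bar w)[\bar w,\bar w,\cdot]=0,\qquad\bar w^T(20I-B)\nabla W(\bar w)=-19\gamma\pi'(1).\tag{4.2}$$

The middle identity holds because the nonnegative function $w\mapsto\bar w^T\nabla^2W(w)\bar w$ vanishes at $\bar w$.

*Step 3: the polynomial $\varphi$.* For small $\epsilon>0$, set

$$\varphi(r,w)=\varphi_0(r,\epsilon w)+\epsilon^7r^{20}\,(W+R)(w_1/r,\,w_2/r^2).\tag{4.3}$$

Here $R$ will be an even polynomial of degree at most $6$ with coefficients $O(\epsilon)$, satisfying $R(\bar w)=0$ and $\nabla R(\bar w)=0$. The function $\varphi$ is a polynomial, is even in $w$, and has the homogeneity stated in (i).

Put $\psi(w)=\varphi(1,w)$. On bounded sets, $\psi=1+\epsilon^7(W+R)+O(\epsilon^8)$, together with all derivatives. We differentiate $\varphi=r^{20}\psi(w_1/r,w_2/r^2)$ twice at $(1,w)$ in the direction $(a,\ \xi+aBw)$ to obtain

$$a^2A(w)+2a\,\xi^T\Gamma(w)+\xi^T\nabla^2\psi(w)\xi,\tag{4.4}$$

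where $A=380\psi-2w_2\partial_2\psi$ and $\Gamma=(20I-B)\nabla\psi$.

We take $\Lambda=\operatorname{diag}\big(1+a,\,-(1+a),\,-(1+a)^2\big)$ for a small $a$. Then $s=(a,\ \xi+aB\bar w)$ with $\xi=\xi(a)=-2\bar w+O(a)$. We now make three choices in order.

- We solve $aA(\bar w)+\xi(a)^T\Gamma(\bar w)=0$, an equation that does not involve $R$. By the implicit function theorem and (4.2), it has a solution that is continuous in $\epsilon$ and satisfies $20a=-2\gamma\pi'(1)\epsilon^7+O(\epsilon^8)$.
- We choose $\nabla^2R(\bar w)$ so that $a\Gamma(\bar w)+\nabla^2\psi(\bar w)\xi=0$. By (4.2), a choice of size $O(\epsilon)$ suffices.
- We choose $\nabla^3R(\bar w)$ so that (4.4), with this $a$ and $\xi$ held fixed, has zero gradient in $w$ at $\bar w$. This prescribes $\nabla^3R(\bar w)[\xi,\xi,\cdot]$, which is again $O(\epsilon)$ by (4.2).

To realize these derivatives, take $R_+=(1+p_1)^4R_3$, with the cubic $R_3$ chosen so that $R_+$ has the required third-order Taylor expansion at $\bar w$. Then set $R(w)=R_+(w)+R_+(-w)$. This polynomial is even of degree at most $7$, and hence of degree at most $6$. The first two choices say that $\nabla^2\varphi(\bar u)s=0$.

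*Step 4: convexity.* By homogeneity and continuity, it suffices to check the Hessian of $\varphi$ on the plane $r=1$. Fix a small closed ball $U$ around $\bar w$ on which $\det\nabla^2W$ has a positive definite Hessian. On $U$ we have $A>0$, and the scaled Schur complement

$$S=\epsilon^{-7}\big(\nabla^2\psi-\Gamma\Gamma^T/A\big)$$

equals $\nabla^2W+O(\epsilon)$ in $C^2$.

The first two choices in Step 3 give $S(\bar w)\xi=0$. The quantity $\epsilon^7\xi^TS\xi$ is the minimum of (4.4) over $a$, and at $\bar w$ it is attained at our value of $a$. The third choice therefore gives $\nabla(\xi^TS\xi)(\bar w)=0$. Hence $\det S$ and its gradient vanish at $\bar w$.

For small $\epsilon$, $\det S$ is convex on $U$ and $\operatorname{tr}S>0$ there. It follows that $S\succeq0$ on $U$ and that the kernel of $\nabla^2\varphi(\bar u)$ is spanned by $s$. The ball $-U$ is handled by symmetry.

Outside $\pm U$, we apply formula (4.4) to the second term of (4.3) and minimize over $\xi$. This gives the lower bound $-C\epsilon^7(1+\|w\|)^6a^2$. By Step 1, the first term of (4.3) contributes at least $c(1+\|\epsilon w\|^8)a^2$, which dominates for small $\epsilon$. So $\varphi$ is convex. It is nonnegative because $\varphi(0)=0$ and $\nabla\varphi(0)=0$.

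*Step 5: the line search.* In $C^1[0,1/\beta]$ we have

$$\varphi(\bar u+\theta s)-\varphi(\bar u)=\epsilon^7\big[\pi(1-2\theta)-\pi(1)-2\gamma\pi'(1)\theta+O(\epsilon)\big].$$

Thus $\nabla\varphi(\bar u)^Ts<0$, and

$$Z(\theta)=\epsilon^7\big[\pi(1-2\theta)-\pi(1)-2\pi'(1)\zeta\theta+O(\epsilon)\big].$$

Property (iii) follows from (4.1).

Finally, $\varphi\circ\Lambda=(1+a)^{20}\varphi$. The number $a$ is negative, continuous in $\epsilon$, and tends to $0$ with $\epsilon$. So there are arbitrarily small values of $\epsilon$ for which $(1+a)^{20}=\beta^{1/m}$ with an integer $m\ge2$. ∎

### 4.2. Convergence to a nonminimizer

**Theorem 4.2.** *For all $\alpha,\beta\in(0,1)$ there are a strictly convex real analytic function $g$ on $\mathbf R^4$ that attains its minimum, and a starting point, with the following property. Newton's method with ordinary backtracking ($h=0$, $\eta=1$, $\theta_k=1$) has $H_k\succ0$ for all $k$ and converges to a point that does not minimize $g$.*

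*Proof.* With $\varphi$ and $m$ from Lemma 4.1, define

$$g(u,v)=F(\varphi(u))+\tfrac12v^2,\qquad F(t)=\int_0^t\exp(y^m)\,dy .$$

This function is convex and analytic, and it attains its minimum value $0$ at the origin.

Let $u_k=\Lambda^k(\sigma,\sigma,\sigma^2)$ for a small $\sigma>0$. Put $\varphi_k=\varphi(u_k)$ and $d_k=u_{k+1}-u_k$. By (i) and (ii), $d_k$ spans the kernel of $\nabla^2\varphi(u_k)$, and $\nabla\varphi(u_k)^Td_k=-\chi\varphi_k$ for a constant $\chi>0$.

The Hessian of $F\circ\varphi$ is $F'\nabla^2\varphi+F''\nabla\varphi\nabla\varphi^T$, so it is positive definite at $u_k$. By section 2.2, $g$ is strictly convex. Since $F''(t)=mt^{m-1}F'(t)$, we have

$$\nabla^2(F\circ\varphi)(u_k)\,d_k=-t_k\nabla(F\circ\varphi)(u_k),\qquad t_k:=m\chi\varphi_k^m=t_0\beta^k .$$

The Newton direction at $(u_k,v)$ is therefore $(d_k/t_k,\,-v)$. We choose $\sigma$ so that $t_0$ is a high power of $\beta$.

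For $|v|\le1$ and $0\le\theta\le1/\beta$, the left side of (2.2) minus its right side at $t=\theta t_k$ equals

$$\frac{\varphi_k}{\varphi(\bar u)}Z(\theta)+O(\varphi_k^m).$$

Since $m\ge2$, property (iii) shows that for small $\sigma$ and every $k$, the step $t_k$ is accepted and $t_k/\beta$ is rejected. By convexity all longer steps are rejected as well, so backtracking returns $t_k$.

Starting from $(u_0,1)$, the iterates are thus $\big(u_k,\ \prod_{j<k}(1-t_j)\big)$. Because $\sum t_j<\infty$, they converge to $(0,v_\infty)$ with $v_\infty>0$. ∎

## 5. Conclusion

On analytic convex problems, a singular Hessian can reduce the randomized proximal Newton method from quadratic to linear convergence, but no further. This holds for every convex regularizer and for inexact search directions. For polynomials, conditioning affects the iteration count only through an additive logarithm. Ordinary backtracking has no such guarantee and may fail to reach the minimum.

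The analysis has two limitations. The rate comes from a compactness argument, so it is not explicit, and we do not know its true dependence on the dimension and the degree. Also, Theorem 4.2 exhibits only special starting points. Whether ordinary backtracking succeeds from almost every starting point remains open.

## Appendix A. Proof of Lemma 2.1

Let $a_j(F,x,v)=(v^T\nabla)^jF(x)$, which is analytic in $(F,x,v)\in\mathcal F\times\mathbf R^n\times\mathbf R^n$. The ring of analytic germs at a point is Noetherian. So near each point there is an index $l$ with $a_{l+1}=\sum_{i\le l}c_ia_i$, where the $c_i$ are analytic. Applying $v^T\nabla_x$ repeatedly, we express every $a_j$ as an analytic combination of $a_0,\dots,a_l$ on the same neighborhood.

The set $\{\|F\|=1\}\times\Omega\times\{\|v\|=1\}$ is compact. Hence there is $D\ge2$ such that $|a_j|\le C_j\max_{i\le D}|a_i|$ on this set for every $j$. Since $\|s\|\le\operatorname{diam}\Omega$, it follows that

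$$|p^{(j)}(\theta)|\le C_j\,y(\theta),\qquad y(\theta):=\max_{i\le D}|p^{(i)}(\theta)|.\tag{A.1}$$

For polynomials of degree at most $D$, (A.1) holds trivially on every segment.

By Gronwall's inequality and (A.1) with $j=D+1$, the values of $y$ on $[0,1]$ agree up to a constant factor. So $\|p\|\le Cy(\theta)$ for every $\theta$, which gives (b).

For every $\epsilon>0$, the interpolation inequality for intermediate derivatives gives $\|y\|\le\epsilon\|p^{(D+1)}\|+C_\epsilon\|p\|$. Taking $\epsilon$ small and using (A.1), we obtain $\|y\|\le C\|p\|$, and (a) follows.

These bounds let us split $[0,1]$ into boundedly many intervals, on each of which $|p^{(j)}|\ge c\|p\|$ for some $j\le D$. If $j=0$, the set in (c) misses that interval when $\epsilon<c$. If $j\ge1$, it meets the interval in measure at most $C\epsilon^{1/j}$, by the one-dimensional sublevel set estimate [4]. This proves (c). ∎
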